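# Tail-Optimal Scheduling with Strict-Priority Queues in the Light-Tailed M/G/1

Claude

*Autonomous unpublished manuscript*

## Abstract

In an M/G/1 with known, light-tailed (class I) job sizes, the $\gamma$-Boost policy of Yu and Scully has the smallest constant $C$ in the response time asymptotic $\mathbf P[T>t]\sim Ce^{-\gamma t}$. It needs a sorted queue, whereas common network hardware offers only $k$ FIFO queues served in strict priority order. Yu and Scully asked whether Boost can be approximated on such hardware.

We find the exact limit of what this hardware can do. Consider non-idling policies that irrevocably assign each arriving job to a queue without seeing future arrivals. The least achievable value of $\limsup_{t\to\infty} e^{\gamma t}\mathbf P[T>t]$ is the same for every $k\ge2$, and a new two-queue policy, *Express*, attains it. Unless job sizes are constant, this value lies strictly between the constants of $\gamma$-Boost and First-Come First-Served (FCFS). As the load tends to 1 with the size distribution fixed, its ratio to FCFS's constant tends to 1, while $\gamma$-Boost keeps an advantage that can be an arbitrarily large factor. We also show that, for the tail averaged over thresholds of order $\tau$, the number of queues needed to escape this bound is of order $\tau$.

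## 1 Introduction, background, and key ideas

Network switches are a natural place to schedule for tail latency, but most of them cannot sort packets. They have a few FIFO queues and always transmit from the highest-priority nonempty one. The programmable decision is which queue an arriving packet joins. This paper determines how much of the benefit of tail-optimal scheduling survives that restriction.

### 1.1 Background on tail constants

In the light-tailed M/G/1, FCFS has $\mathbf P[T>t]\sim C_{\rm FCFS}e^{-\gamma t}$, and no policy has a better decay rate than $\gamma$. Nudge [7] showed that the *tail constant* $C_{\rm FCFS}$ can be lowered. Yu and Scully [14] then found the optimal constant $C_{\rm Boost}$. Their $\gamma$-Boost policy gives a job with arrival time $a$ and size $s$ the rank $a-b(s)$, where
$$b(s)=\frac1\gamma\log\frac1{1-e^{-\gamma s}},$$
and serves jobs in rank order. Later work covers unknown sizes [8] and multiple servers [15]. Charlet and Van Houdt [4, 5] find optimal constants within classes of policies that use job types but not arrival times.

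These policies rely on inserting jobs into the interior of the queue, as a push-in first-out (PIFO) queue does [13]. SP-PIFO [1] and its successors [2] imitate a PIFO by adaptively mapping ranks to strict-priority queues. Yu and Scully [14, Section 7.3] ask whether such methods can approximate Boost. We study the sharp form of their question:

> *What is the best tail constant achievable with $k$ strict-priority FIFO queues?*

To our knowledge, no lower bound better than $C_{\rm Boost}$ and no upper bound better than $C_{\rm FCFS}$ was known.

### 1.2 Obstacle: a job passes a whole queue or none of it

For *mean* response time, a few priority levels go a long way. Two suffice for order-optimal heavy-traffic performance under many size distributions [6, 11].

The tail is more delicate. Boost lets a short job pass a few recent arrivals. With strict priority, a job that passes one member of a queue passes all of them. Assigning priorities by size alone therefore lowers even the decay rate [12].

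### 1.3 Our answer: Express

Express has an *express queue*, a *regular queue*, and one number $H$, called the *bar*. The bar starts each busy period at $0$ and rises at unit rate. When a job of size $s$ arrives:

- If $b(s)>H$, it joins the express queue, and the bar does not change.
- Otherwise it joins the regular queue, and the bar drops to $\frac1\gamma\log(1+e^{\gamma(H-s)})$.

Express's tail constant has the same form as Boost's:
$$C_{\rm Boost}=C_W\,(\mathbf E[e^{\gamma S}]-1)\,\mathbf E[e^{\gamma V}],\qquad C_{\rm Express}=C_W\,(\mathbf E[e^{\gamma S}]-1)\,\mathbf E[e^{\gamma X}].$$
Here $S$ is a job size and $C_W$ is the tail constant of the work in the system. The variable $X$ is the total size of all jobs that ever clear a bar started at $0$ and never reset. The variable $V$ is the same total for a bar that never drops.

Our main result is that no online rule for any fixed number of strict-priority queues has a smaller tail constant.

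### 1.4 Key idea: watch only the bottom queue

As in [14], charge each job the cost $e^{\gamma T}$. Let $Z$ be the total cost that the jobs in the lowest occupied queue would incur if arrivals stopped now. Suppose a job of size $s$ arrives and brings the work to $Q$.

If it joins that queue, $Z$ becomes $Z+e^{\gamma Q}$. If it joins *any* higher queue, $Z$ becomes $Ze^{\gamma s}$. Both maps are increasing in $Z$, so choosing the smaller value at every step minimizes $Z$. Substituting $Z=e^{\gamma(Q+H)}$ turns this greedy rule into Express.

### 1.5 Technical challenge: the bound is false in hindsight

With more than two queues there is a third option, which is to open a new bottom queue. This can be done only about $k$ times while a backlog lasts. However, most of a busy period's cost comes from a few jobs near the peak of its work, and a policy that spends its queues there does nearly as well as Boost (Theorem 6.1).

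The method of [14], which optimizes each busy period in hindsight, therefore cannot prove our bound. We instead use the fact that an online policy does not know when the peak has come. The process $e^{\gamma Q}$ is a martingale, so a queue opened at a stopping time saves only a bounded expected cost. This is the gap between stopping a martingale and taking its maximum, familiar from prophet inequalities.

### 1.6 Contributions

For the M/G/1 with known class I sizes, with or without preemption:

- (Section 3) We compute Express's tail constant (Theorem 3.1).
- (Section 4) We prove that every online policy with finitely many strict-priority queues has $\limsup_t e^{\gamma t}\mathbf P[T>t]\ge C_{\rm Express}$ (Theorem 4.1).
- (Section 5) We show that $C_{\rm Boost}<C_{\rm Express}<C_{\rm FCFS}$ for nonconstant sizes, and that the gain over FCFS vanishes in heavy traffic (Theorem 5.1).
- (Section 6) We show that the lower bound needs its hypotheses. Boost's constant can be approached with knowledge of the future, or with a number of queues that outgrows the thresholds of interest (Theorem 6.1).

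Appendix A evaluates $C_{\rm Express}$ for exponential sizes.

## 2 System model and the Express policy

Jobs arrive as a Poisson process of rate $\lambda$ and have i.i.d. sizes $S>0$, with load $\rho=\lambda\mathbf E[S]<1$. We assume throughout that $S$ is *class I*: its moment generating function has a positive (possibly infinite) abscissa of convergence and tends to infinity there. Let $\gamma>0$ solve $\gamma=\lambda(\mathbf E[e^{\gamma S}]-1)$, and write
$$\mu=\mathbf E[e^{\gamma S}]=1+\gamma/\lambda .$$

### 2.1 Tail constants

The steady-state work $W$ satisfies the Cramér–Lundberg estimates [3, Chapter XIII]
$$\mathbf P[W>t]\le e^{-\gamma t}\quad(t\in\mathbb R),\qquad e^{\gamma t}\mathbf P[W>t]\to C_W>0. \tag{1}$$
If $(G,Y)$ is independent of $W$, $G$ is bounded, and $\mathbf E[e^{\gamma Y}]<\infty$, then dominated convergence gives
$$e^{\gamma t}\,\mathbf E[G\,\mathbf 1(W+Y>t)]\to C_W\mathbf E[Ge^{\gamma Y}],\qquad e^{\gamma t}\,\mathbf P[Y>t]\to0. \tag{2}$$
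In particular, $C_{\rm FCFS}=C_W\mu$.

**Definition 2.1.** Let $T_\pi$ be the response time under policy $\pi$. The *upper tail constant* is $\overline C_\pi=\limsup_{t\to\infty}e^{\gamma t}\mathbf P[T_\pi>t]$, written $C_\pi$ when the limit exists. For $\tau>1/\gamma$ and $\theta=\gamma-1/\tau$, the *tail constant at scale $\tau$* is
$$C_\pi(\tau)=\int_0^\infty \frac{e^{-t/\tau}}{\tau}\,e^{\gamma t}\mathbf P[T_\pi>t]\,dt=\frac{\mathbf E[e^{\theta T_\pi}]-1}{\theta\tau}.$$

Thus $C_\pi(\tau)$ averages the normalized tail over thresholds of order $\tau$. We have $\limsup_{\tau\to\infty} C_\pi(\tau)\le\overline C_\pi$, and $C_\pi(\tau)\to C_\pi$ when $C_\pi$ exists. Likewise, $\mathbf E[e^{\theta W}]/(\theta\tau)\to C_W$.

We use the following result only for comparisons with Boost.

**Theorem 2.2** (Yu and Scully [14, Lemma 3.5, Theorems 4.3 and 5.1]). *Let $V$ be the total size of the arrivals $(a,s)$ with $0<a<b(s)$. Then $\gamma$-Boost has tail constant*
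$$C_{\rm Boost}=C_W(\mu-1)\mathbf E[e^{\gamma V}],\qquad \mathbf E[e^{\gamma V}]=\exp\big(\lambda\mathbf E[b(S)(e^{\gamma S}-1)]\big)<\infty .$$
*Moreover, $\liminf_{\tau\to\infty}\inf_\pi C_\pi(\tau)\ge C_{\rm Boost}$, where the infimum includes policies that know future arrivals.*

### 2.2 Strict-priority policies

**Definition 2.3.** A *$k$-level policy* gives each job a permanent level in $\{1,\dots,k\}$ when it arrives. The server never idles while work is present. It serves smaller levels first and uses FIFO order within a level. The policy is *online* if a job's level depends only on the arrival times and sizes seen so far, including its own, and on a random seed independent of the arrivals.

Buffers are unlimited. Service may be nonpreemptive, as in a switch, or preempt-resume. All results hold in both cases.

Formally, a policy is a rule for one busy period. If that busy period has $N$ jobs, then $\mathbf E[N]=1/(1-\rho)$, and the law of $T_\pi$ is given by
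$$\mathbf E[f(T_\pi)]=(1-\rho)\,\mathbf E\Big[\sum_{i\le N}f(T_i)\Big]. \tag{3}$$
This covers the steady state of a rule such as SP-PIFO that carries memory between busy periods: include that memory in the seed.

### 2.3 Defining Express

Let $\psi_s(h)=\frac1\gamma\log(1+e^{\gamma(h-s)})$. This function is positive, has slope in $(0,1)$, and has the unique fixed point $b(s)$.

**Definition 2.4.** *Express* is the following online 2-level policy. The bar is $0$ while the system is empty and rises at unit rate otherwise. A job of size $s$ that finds the bar at $h$ is *express* (level 1) if $h<b(s)$ and *regular* (level 2) otherwise. The bar then becomes $\min\{h,\psi_s(h)\}$.

In terms of $e^{\gamma h}$, the update at regular arrivals is a recursion of Shiryaev–Roberts type.

### 2.4 Tilted arrivals

Let $U(t)$ be the work arriving in $(0,t]$, minus $t$. Then $e^{\gamma U(t)}$ is a martingale with mean one. Using it as a density gives the standard tilted measure $\widetilde{\mathbf P}$, under which jobs arrive at rate $\lambda\mu$ with size law $e^{\gamma s}\mathbf P[S\in ds]/\mu$. The tilted load is
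$$\tilde\rho=\lambda\mathbf E[Se^{\gamma S}]\in(1,\infty).$$
It exceeds 1 because $\theta\mapsto\lambda(\mathbf E[e^{\theta S}]-1)-\theta$ is strictly convex and vanishes at $0$ and $\gamma$.

An unsubscripted $S$ always has the original law and is independent of everything else. We compute expected sums over arrivals with Mecke's formula [9, Theorem 4.1]: the sum is replaced by an integral against $\lambda\,da$, with a job of size $S$ inserted at time $a$.

## 3 Analysis of Express's tail constant

Start the bar at $h\in\mathbb R$ and run it on the arrivals in $(0,\infty)$, letting it rise at all times and never resetting it. Let $H_h(t)$ be its value at time $t$, and let $X_h(t)$ be the total size of the express arrivals in $(0,t]$. We omit the subscript when $h=0$, and we write $X=X(\infty)$.

**Theorem 3.1.** *Under $\widetilde{\mathbf P}$, the bar $H(t)$ converges in distribution to a random variable $H^*$. Express's tail constant exists and equals*
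$$C_{\rm Express}=C_W(\mu-1)\,\mathbf E[e^{\gamma X}]=C_W\,\mathbf E\big[\min\{e^{\gamma H^*}(e^{\gamma S}-1),\ e^{\gamma S}\}\big].$$

### 3.1 Approach: the bar as a greedy cost recursion

Put $Z_h(t)=e^{\gamma(H_h(t)+U(t))}$. This process is constant between arrivals. At an arrival $(a,s)$ it is updated by
$$Z\leftarrow\min\{Ze^{\gamma s},\ Z+e^{\gamma U(a)}\}, \tag{4}$$
where express jobs use the first entry and regular jobs use the second. Unrolling the recursion gives
$$Z(t)=e^{\gamma X(t)}+\sum_{\text{regular }a\le t}e^{\gamma(U(a)+X(t)-X(a))}. \tag{5}$$

**Lemma 3.2.**

*(a) If $h\le h'$, then $0\le H_{h'}(t)-H_h(t)\le h'-h$ and $X_{h'}(t)\le X_h(t)$. Also, $0\le H(t)\le t$.*

*(b) For all real $h$ and $h'$, we have $Z_{h'}(t)\le Z_h(t)+(e^{\gamma h'}-e^{\gamma h})\,e^{\gamma X_h(t)}$.*

*Proof.* The map $h\mapsto\min\{h,\psi_s(h)\}$ is nondecreasing and 1-Lipschitz, and it preserves nonnegativity. A job that clears a higher bar also clears a lower one. This gives (a).

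For (b), induct on arrivals. Bound the minimum in (4) for $Z_{h'}$ by the entry that $Z_h$ uses. Then both sides of the inequality are either multiplied by $e^{\gamma s}$ or increased by $e^{\gamma U(a)}$. ∎

The increase in $Z$ that an arrival at time $t$ would cause is
$$\Phi(t)=\min\{Z(t)(e^{\gamma S}-1),\ e^{\gamma(U(t)+S)}\}.$$
The next identity is what makes our upper and lower bounds meet.

**Lemma 3.3.** *For all $t\ge0$, we have $\mathbf E[\Phi(t)]=(\mu-1)\,\mathbf E[e^{\gamma X(t)}]$. In particular, $\mathbf E[e^{\gamma X}]\le\mu/(\mu-1)$.*

*Proof.* Let $F(t)=\mathbf E[Z(t)]$ and $m(t)=\mathbf E[e^{\gamma X(t)}]\le e^{\gamma t}$. The function $\mathbf E[\Phi(t)]$ is at most $\mu$, and it is continuous by dominated convergence. Mecke's formula therefore gives $F'(t)=\lambda\mathbf E[\Phi(t)]$.

Now start the bar at $-\varepsilon$. Every arrival in $(0,\varepsilon]$ is express, so $H_{-\varepsilon}(\varepsilon)=0$ and $X_{-\varepsilon}(\varepsilon)=U(\varepsilon)+\varepsilon$. By independence of increments,
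$$\mathbf E[Z_{-\varepsilon}(t+\varepsilon)]=F(t),\qquad \mathbf E[e^{\gamma X_{-\varepsilon}(t+\varepsilon)}]=e^{\gamma\varepsilon}m(t).$$
Apply Lemma 3.2(b) at time $t+\varepsilon$, first with $(h,h')=(0,-\varepsilon)$ and then with $(h,h')=(-\varepsilon,0)$. Since $m$ is nondecreasing, we get
$$(1-e^{-\gamma\varepsilon})\,m(t)\le F(t+\varepsilon)-F(t)\le(e^{\gamma\varepsilon}-1)\,m(t).$$
Hence $F'(t)=\gamma m(t)$, which is the claimed identity. The bound on $\mathbf E[e^{\gamma X}]$ follows from $\mathbf E[\Phi(t)]\le\mu$ by monotone convergence. ∎

### 3.2 Express jobs do not affect the tail

**Lemma 3.4.** *Under Express, $\mathbf E[e^{\gamma T}\mathbf 1(\text{the job is express})]<\infty$.*

*Proof.* In one busy period, let job $j$ arrive at time $a_j$, have size $S_j$, and first enter service at time $u_j$. Associate a job $j$ with each express job $i$ as follows.

- With preemption, $j$ is the job whose arrival began the stretch of express service containing $a_i$.
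- Without preemption, $j$ is the last regular job to enter service before $a_i$, or job 1 if there is none.

If $i=j$, then $T_i=S_j$. Otherwise, from $u_j$ until $i$ departs, the server works only on $j$ and on express jobs that arrive in $(u_j,a_i]$. The bar is nonnegative at $u_j$, so Lemma 3.2(a) gives
$$T_i\le S_j+X^{(j)}\big((a_i-u_j)-\big)+S_i-(a_i-u_j),$$
where $X^{(j)}$ is the process $X(\cdot)$ computed from the arrivals after $u_j$.

Sum over all $j\le N$ and all arrivals $i$ after $u_j$. The strong Markov property, Mecke's formula and Wald's identity give
$$\mathbf E\Big[\sum_{i\le N\text{ express}}e^{\gamma T_i}\Big]\le\mathbf E[N]\,\mu\Big(1+\lambda\mu\int_0^\infty e^{-\gamma t}\,\mathbf E[e^{\gamma X(t)}]\,dt\Big).$$
This is finite by Lemma 3.3. ∎

### 3.3 The bar when the work is large

Let $(W,\hat H)$ be the work and Express's bar at a fixed time in steady state. Looking backward, let the $j$th most recent job have size $S_j$ and age $A_j$. Define the random walk $B_j=S_1+\dots+S_j-A_j$, with $B_0=0$.

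Then $W=\max_jB_j$. The maximum is attained at an almost surely unique index $J$, and jobs $1,\dots,J$ are those of the current busy period. The work just after job $j\le J$ arrived was $W+S_j-B_j$. For $L\ge0$, set
$$Y^L=\sum_{1\le j\le J,\ A_j>L}e^{\gamma(S_j-B_j)},\qquad Y^L_\infty=\sum_{j\ge1,\ A_j>L}e^{\gamma(S_j-B_j)}.$$
When the backward arrivals have the tilted law, $B_j$ has positive drift and $S_j/j\to0$. So $Y_\infty^0<\infty$ almost surely under $\widetilde{\mathbf P}$.

**Lemma 3.5.** *For $t,L\ge0$ and $y>0$,*
$$e^{\gamma t}\,\mathbf P[W>t,\ Y^L\ge2y]\le\widetilde{\mathbf P}[Y^L_\infty\ge y]+\mathbf P[Y^0\ge ye^{\gamma t}]. \tag{6}$$
*Consequently, $\eta(h):=\sup_{t\in\mathbb R}e^{\gamma t}\,\mathbf P[W>t,\hat H>h]\to0$ as $h\to\infty$.*

*Proof.* Let $\nu$ be the first $j$ with $B_j>t$. Then $\{W>t\}=\{\nu<\infty\}$, and $\nu\le J$ on this event. Split the sum $Y^L$ at $\nu$.

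Changing measure at $\nu$ shows that the event that $\nu<\infty$ and the terms with $j\le\nu$ sum to at least $y$ has probability at most $e^{-\gamma t}\,\widetilde{\mathbf P}[Y_\infty^L\ge y]$. By the strong Markov property, the remaining terms sum to at most $e^{-\gamma t}$ times an independent copy of $Y^0$. Together with (1), this proves (6).

Within a busy period, $e^{\gamma(\text{bar}+\text{work})}$ is constant between arrivals and equals $e^{\gamma\cdot\text{work}}$ just after the first arrival. By (4), each later arrival increases it by at most $e^{\gamma\cdot\text{work}}$, evaluated just after that arrival. Hence $e^{\gamma\hat H}\le Y^0$ whenever $W>0$. Now apply (6) with $L=0$ and $y=e^{\gamma h}/2$. Negative $t$ are covered by $t=0$, because $\hat H>0$ implies $W>0$. ∎

**Lemma 3.6.** *As $t\to\infty$, the law of $\hat H$ given $W>t$ and the $\widetilde{\mathbf P}$-law of $H(t)$ converge weakly to the same limit $H^*$. This limit has no atoms.*

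*Proof.* Let $f$ be 1-Lipschitz with $|f|\le1$, and put
$$p(t)=e^{\gamma t}\,\mathbf E[f(\hat H)\mathbf 1(W>t)],\qquad q(c)=C_W\,\widetilde{\mathbf E}[f(H(c))].$$
View $(W,\hat H)$ as the state at time $c$, and let $(W',H')$ be the state at time $0$. If $W'>c$, then $W=W'+U(c)$ and $\hat H=H_{H'}(c)$. If $W'\le c$, then both $W$ and $W'+U(c)$ are at most $2c+U(c)$, whose tail is $o(e^{-\gamma t})$. Therefore
$$p(t)=e^{\gamma t}\,\mathbf E\big[f(H_{H'}(c))\,\mathbf 1(W'+U(c)>t)\big]+o(1).$$
If we replace $H_{H'}(c)$ by $H(c)$, the right side converges to $q(c)$ by (2).

On $\{H'>h\}$, the replacement changes the expression by at most $2\eta(h)$. On $\{H'\le h\}$, Lemma 3.2 and $Z(c)\ge e^{\gamma U(c)}$ give
$$0\le\gamma\big(H_{H'}(c)-H(c)\big)\le\frac{Z_h(c)-Z(c)}{Z(c)}\le e^{\gamma(h+X-U(c))}.$$
Applying (1) to $W'$, we obtain
$$\limsup_{t\to\infty}|p(t)-q(c)|\le2\eta(h)+\mathbf E\big[\min\{2e^{\gamma U(c)},\ e^{\gamma(h+X)}/\gamma\}\big].$$
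Under $\mathbf P$ we have $U(c)\to-\infty$, so the last term vanishes as $c\to\infty$, by Lemma 3.3 and dominated convergence. Letting $h\to\infty$ shows that $p$ and $q$ converge to a common limit. The conditional laws are tight by Lemma 3.5, so both weak limits exist and agree.

Between consecutive arrivals, the bar spends at most $\delta$ time in an open interval $I$ of length $\delta$. Hence $\frac1t\int_0^t\widetilde{\mathbf P}[H(u)\in I]\,du\le\delta(\lambda\mu+1/t)$. The portmanteau theorem gives $\mathbf P[H^*\in I]\le\lambda\mu\delta$, so there are no atoms. ∎

### 3.4 Tail constant of Express

*Proof of Theorem 3.1.* Tag a job of size $S$ that arrives at time $0$ and sees $(W,\hat H)$. By Lemma 3.4, we need only consider the event $\hat H\ge b(S)$ that it is regular. For $w\in(0,\infty]$, define
$$\xi_w(h)=S+X_{\psi_S(h)}(w),\qquad G_w(h)=\mathbf E\big[\mathbf 1(h\ge b(S))\,e^{\gamma\xi_w(h)}\big].$$
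A regular job waits for all the work it finds, and only express jobs pass it. So $T\le W+\xi_\infty(\hat H)$ always, and $T\ge W+\xi_w(\hat H)$ when $W>w$.

*Existence of the limit.* Condition on $S$ and the future arrivals. Then $\xi_w$ is a nonincreasing function of $h$ with values in $[0,S+X]$. It can therefore be approximated uniformly, from above and from below, by functions that are constant on each of finitely many intervals. For an interval $I$ and a constant $y$, Lemma 3.6 gives
$$e^{\gamma t}\,\mathbf P[\hat H\in I,\ W+y>t]\to C_We^{\gamma y}\,\mathbf P[H^*\in I].$$
We remove the conditioning by dominated convergence, with dominating variable $e^{\gamma(S+X)}$, and get
$$e^{\gamma t}\,\mathbf P[\hat H\ge b(S),\ W+\xi_w(\hat H)>t]\to C_W\mathbf E[G_w(H^*)].$$
The same approximation shows that $\widetilde{\mathbf E}[G_w(H(t))]\to\mathbf E[G_w(H^*)]$.

For finite $w$, the event $\{W\le w,\ W+S+X>t\}$ has probability $o(e^{-\gamma t})$. Letting $w\to\infty$ in the lower bound on $T$, we conclude that $C_{\rm Express}$ exists and equals $C_W\mathbf E[G_\infty(H^*)]$.

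*Value of the limit.* Take expectations in (5). For a lower bound, keep only arrivals $a\le t-w$ and count express work up to time $a+w$. For an upper bound, count express work forever. This yields
$$\lambda\int_0^{t-w}\widetilde{\mathbf E}[G_w(H(a))]\,da\le\mathbf E[Z(t)]\le\mathbf E[e^{\gamma X}]+\lambda\int_0^t\widetilde{\mathbf E}[G_\infty(H(a))]\,da .$$
The proof of Lemma 3.3 shows that $\mathbf E[Z(t)]/t\to\gamma\mathbf E[e^{\gamma X}]$. Divide by $t$, let $t\to\infty$, and then let $w\to\infty$. We obtain $\mathbf E[G_\infty(H^*)]=(\mu-1)\mathbf E[e^{\gamma X}]$, which is the first formula.

For the second, write $\mathbf E[\Phi(t)]=\widetilde{\mathbf E}[\min\{e^{\gamma H(t)}(e^{\gamma S}-1),e^{\gamma S}\}]$ and let $t\to\infty$ in Lemma 3.3. ∎

## 4 Proof that Express is optimal among strict-priority policies

**Theorem 4.1.** *If $2\le k(\tau)=o(\tau)$, then*
$$\lim_{\tau\to\infty}\ \inf_{\pi\text{ online, }k(\tau)\text{-level}}C_\pi(\tau)=C_{\rm Express}.$$
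*In particular, for every fixed $k$, every online $k$-level policy satisfies $\overline C_\pi\ge C_{\rm Express}$.*

Fix an online $k$-level policy and $\theta\in(0,\gamma)$. Consider a busy period that job 1 starts at time $0$ and that ends at time $D$. Job $j$ has arrival time $a_j$ and size $S_j$. For all $t\ge0$, put
$$Q(t)=S_1+U(t),\qquad M(t)=e^{\gamma Q(t)}.$$
Then $Q(t)$ is the work for $t<D$, and $M$ is a martingale in the filtration generated by the seed and the arrivals. We use the following terms.

- A job's *projected cost* is the value that $e^{\theta T}$ would take for it if arrivals stopped now. Let $\Delta_n\ge0$ be the increase in total projected cost when job $n$ arrives. Then $\sum_{i\le N}e^{\theta T_i}=\sum_{n\le N}\Delta_n$.
- A job in the system is *passable* unless it is in nonpreemptive service. An arrival *passes* exactly the passable jobs of larger level, and it delays each of them by its size.
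- The *last job* at time $t$ is the one projected to depart at time $t+Q(t)$. If it is passable, it has the largest level among passable jobs. An arrival becomes the last job exactly when it passes nobody.
- A *switch* is an arrival, other than job 1, that becomes the last job and has a different level from the previous last job.

We first show that switches have bounded total weight. This is the only step that uses $k$.

**Lemma 4.2.** *The switch times $\sigma$ of the busy period satisfy $\mathbf E\big[\sum_\sigma M(\sigma)\big]\le k\mu\,\mathbf E[N]$.*

*Proof.* Let $u_j$ be the time at which job $j\le N$ first enters service. Call $u_j$ a *solitary start* if no other job is present then, in which case $M(u_j)=e^{\gamma S_j}$. Time $0$ is a solitary start.

An arrival can find the last job unpassable only if it is the first arrival after a solitary start. Every other switch strictly increases the level of the last job, and arrivals that are not switches leave that level unchanged. So every switch is among the first $k$ switches after some solitary start.

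Because the policy is online, the $i$th switch after $u_j$ is a stopping time. Optional stopping for the nonnegative martingale $M$ bounds the expectation by $k\,\mathbf E[\sum_{j\le N}e^{\gamma S_j}]$. By Wald's identity, this equals $k\mu\,\mathbf E[N]$. ∎

Next we show that the greedy recursion bounds the cost of an arrival with no recent switch. Define $Z^\theta$ and $\Phi^\theta$ like $Z$ and $\Phi$, with $Z^\theta(0)=1$ and with $\theta$ in place of $\gamma$ in (4) and in the definition of $\Phi$. Fix $c>0$. Call a time $t\in[0,D)$ *deep* if
$$Q(t)>c+\max_{a_j\le t}S_j .$$
Let $\Phi_n$ be the value of $\Phi^\theta(c)$ computed from the arrivals in $(a_n-c,a_n)$, with $S_n$ in place of $S$.

**Lemma 4.3.** *If $a_n-c$ is deep and no switch occurs in $(a_n-c,a_n)$, then $n\le N$ and $\Delta_n\ge e^{\theta Q(a_n-c)}\,\Phi_n$.*

*Proof.* Let $t=a_n-c$, and let $j$ be the last job at time $t$. Its projected departure time $t+Q(t)$ exceeds $a_n+S_j$. So $j$ stays passable through time $a_n$, as do all later arrivals at its level. In particular, $n\le N$.

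Let $\zeta$ be the total projected cost of $j$ and of those later arrivals. At time $t$, we have $\zeta\ge e^{\theta Q(t)}$.

Since there is no switch, each arrival $(a,s)$ in $(t,a_n)$ has level at most that of $j$. If the levels are equal, $\zeta$ increases by $e^{\theta Q(a)}$. Otherwise $\zeta$ is multiplied by $e^{\theta s}$. By induction, just before $a_n$ we have $\zeta\ge e^{\theta Q(t)}Z^\theta(c)$, with $Z^\theta$ computed from the arrivals in $(t,a_n)$.

If job $n$ passes nobody, then $\Delta_n=e^{\theta Q(a_n)}$. Otherwise it passes every job counted in $\zeta$, so $\Delta_n\ge\zeta\,(e^{\theta S_n}-1)$. Both values are at least $e^{\theta Q(t)}\Phi_n$. ∎

**Lemma 4.4.** *The times that are not deep satisfy*
$$\mathbf E\Big[\int_0^D\mathbf 1(t\text{ not deep})\,M(t)\,dt\Big]\le\frac{\mu e^{\gamma c}\,\mathbf E[N]}{\gamma(1-\rho)}.$$

*Proof.* The integral is at most $\sum_{j\le N}\int_{a_j}^\infty\mathbf 1(Q(t)\le c+S_j)\,e^{\gamma Q(t)}\,dt$.

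The process $Q$ falls at unit speed, so its occupation density at a level $x$ is its number of downcrossings of $x$. After each downcrossing, it rises above $x$ again with probability $\mathbf P[\sup_t U(t)>0]=\rho$. From any starting point, the expected occupation density is thus at most $1/(1-\rho)$.

The $j$th integral therefore has conditional expectation at most $e^{\gamma(c+S_j)}/(\gamma(1-\rho))$. Wald's identity completes the proof. ∎

*Proof of Theorem 4.1.* When $a_n-c$ is deep, we have $e^{\theta Q(a_n-c)}\Phi_n\le e^{\theta Q(a_n)}\le M(a_n)$. So Lemma 4.3 gives
$$\sum_{i\le N}e^{\theta T_i}\ \ge\ \sum_n\mathbf 1(a_n-c\text{ deep})\,e^{\theta Q(a_n-c)}\Phi_n\ -\ \sum_\sigma\ \sum_{\sigma<a_n<\sigma+c}M(a_n).$$

By Mecke's formula and independence of increments, the first sum on the right has expectation
$$\lambda\,\mathbf E[\Phi^\theta(c)]\ \mathbf E\Big[\int_0^D\mathbf 1(t\text{ deep})\,e^{\theta Q(t)}\,dt\Big].$$
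Switch times are stopping times, so the strong Markov property shows that the double sum has expectation $\lambda\mu c\,\mathbf E[\sum_\sigma M(\sigma)]$.

Renewal-reward gives $\lambda(1-\rho)\,\mathbf E[\int_0^De^{\theta Q(t)}dt]\ge\mathbf E[e^{\theta W}]-1$. Also, $\mathbf E[\Phi^\theta(c)]\le\mathbf E[e^{\theta(U(c)+S)}]\le\mu$. Combining these facts with (3) and Lemmas 4.2 and 4.4 yields
$$\mathbf E[e^{\theta T_\pi}]\ \ge\ \mathbf E[\Phi^\theta(c)]\,\mathbf E[e^{\theta W}]-kK_c,\qquad K_c=\mu+\lambda\mu^2\Big(c+\frac{e^{\gamma c}}{\gamma(1-\rho)}\Big).$$
The constant $K_c$ does not depend on $\pi$, $k$, or $\theta$.

Now put $\theta=\gamma-1/\tau$ and $k=k(\tau)=o(\tau)$, and divide by $\theta\tau$. The variable $\Phi^\theta(c)$ is pathwise continuous in $\theta$, so Fatou's lemma and Lemma 3.3 give
$$\liminf_{\tau\to\infty}\ \inf_\pi C_\pi(\tau)\ \ge\ C_W\,\mathbf E[\Phi(c)]=C_W(\mu-1)\,\mathbf E[e^{\gamma X(c)}].$$
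As $c\to\infty$, the right side increases to $C_{\rm Express}$. Express attains this value by Theorem 3.1. The claim for fixed $k$ follows from $\overline C_\pi\ge\limsup_\tau C_\pi(\tau)$. ∎

## 5 Express compared to FCFS and Boost

**Theorem 5.1.** *Suppose $S$ is not constant.*

*(a) At every load, $C_{\rm Boost}<C_{\rm Express}<C_{\rm FCFS}$.*

*(b) For every $\varepsilon>0$,*
$$1-\frac{C_{\rm Express}}{C_{\rm FCFS}}\le\mathbf P[S\le\varepsilon]+\frac{\tilde\rho-1}{\lambda\varepsilon}.$$

*(c) As $\rho\to1$ with the law of $S$ fixed,*
$$\frac{C_{\rm Express}}{C_{\rm FCFS}}\to1,\qquad\frac{C_{\rm Boost}}{C_{\rm FCFS}}\to\mathbf E[S]\exp\Big(-\frac{\mathbf E[S\log S]}{\mathbf E[S]}\Big)<1.$$

The last limit is about $0.655$ for exponential sizes. If $S=n$ with probability $1/n$ and $S=1$ otherwise, it is at most $2/\sqrt n$. So no online policy with finitely many levels approximates Boost's tail constant within a factor that is uniform over loads and size distributions.

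*Proof.* Theorem 3.1 gives
$$C_{\rm FCFS}-C_{\rm Express}=C_W\,\mathbf E\big[e^{\gamma S}\big(1-e^{\gamma(H^*-b(S))}\big)^+\big]. \tag{7}$$
By Mecke's formula and Lemma 3.6, the tilted load of the express queue is
$$r:=\lim_{t\to\infty}\frac{\widetilde{\mathbf E}[X(t)]}t=\lambda\,\mathbf E\big[Se^{\gamma S}\,\mathbf 1(H^*<b(S))\big].$$

(a) Choose $s_0<s_1$ with $\mathbf P[S\le s_0]>0$ and $\mathbf P[S\ge s_1]>0$. Put $\delta=(b(s_0)-b(s_1))/3>0$. Choose $h$ with $\mathbf P[H^*<h]>0$, and choose $n$ so that the $n$th iterate of $\psi_{s_1}$ maps $h$ below $b(s_1)+\delta$.

If $H(t)<h$ and at least $n$ jobs of size at least $s_1$ arrive in $(t,t+\delta]$, then $H(t+\delta)\le b(s_1)+2\delta$. The tilted probability of this event stays bounded away from zero as $t\to\infty$. Hence $\mathbf P[H^*\le b(s_1)+2\delta]>0$, and so $\mathbf P[H^*<b(S)]>0$. This gives $r>0$ and, by (7), $C_{\rm Express}<C_{\rm FCFS}$.

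Let $V(t)$ be the part of $V$ that arrives by time $t$. Since $H(a-)\le a$, every job counted in $V$ is express. So $X(t)-V(t)$ is nonnegative and nondecreasing. Moreover,
$$\widetilde{\mathbf E}[V(t)]=\lambda\mathbf E[Se^{\gamma S}\min\{t,b(S)\}]=o(t).$$
As $r>0$, there is a $t$ for which $X(t)>V(t)$ with positive probability under $\widetilde{\mathbf P}$, and hence under $\mathbf P$. Thus $\mathbf E[e^{\gamma X}]>\mathbf E[e^{\gamma V}]$, which gives $C_{\rm Boost}<C_{\rm Express}$.

(b) By (5), $X(t)\le U(t)+H(t)$. The ratio $H(t)/t$ lies in $[0,1]$ and tends to $0$ in tilted probability, so $r\le\tilde\rho-1$. By (7),
$$1-\frac{C_{\rm Express}}{C_{\rm FCFS}}\le\frac{\mathbf E[e^{\gamma S}\mathbf 1(H^*<b(S))]}\mu\le\frac{\mathbf E[e^{\gamma S}\mathbf 1(S\le\varepsilon)]}\mu+\frac r{\lambda\varepsilon\mu}.$$
The first term is at most $\mathbf P[S\le\varepsilon]$, because $e^{\gamma S}$ and $\mathbf 1(S\le\varepsilon)$ are negatively correlated. Since $\mu\ge1$, the claim follows.

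(c) As $\rho\to1$, we have $\gamma\to0$, $\mu\to1$ and $\tilde\rho\to1$. So (b) gives the first limit.

For the second, let $w=\lambda(e^{\gamma S}-1)/\gamma$, which has mean one. Theorem 2.2 can be written as
$$\frac{C_{\rm Boost}}{C_{\rm FCFS}}=\frac1{\lambda\mu}\exp\Big(-\mathbf E\Big[w\log\frac{1-e^{-\gamma S}}\gamma\Big]\Big).$$
The integrand converges to $S\log S/\mathbf E[S]$, and its absolute value is at most $\lambda Se^{\gamma S}(|\log S|+\gamma S)$. Dominated convergence gives the limit, which is below 1 by strict convexity of $s\log s$. (For heavy-traffic limits of Boost with finitely many job types, see [4, 5].) ∎

## 6 What it takes to reach Boost's constant

**Theorem 6.1.**

*(a) If $k(\tau)/\tau\to\infty$, then the infimum of $C_\pi(\tau)$ over online $k(\tau)$-level policies tends to $C_{\rm Boost}$.*

*(b) For every $\varepsilon>0$, there are a finite $k$ and a $k$-level policy that uses future arrivals and has $\overline C_\pi\le C_{\rm Boost}+\varepsilon$.*

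Both parts sort Boost's ranks into buckets, much as rotating priority queues do for deadlines [10]. Fix $u,\delta>0$, and let $b_u=\min\{b,u\}$. Give a job $(a,s)$ the *key* $\kappa=a+u-b_u(s)\in[a,a+u]$.

Given an offset $z$ for the busy period, the *bucket policy* assigns the level $1+\lfloor(\kappa-z)/\delta\rfloor$, truncated to $\{1,\dots,k\}$. Call a job *clipped* if $\kappa-z\notin[0,(k-1)\delta)$. The next lemma adapts the tagged job argument of [14, Section 3].

**Lemma 6.2.** *Under a bucket policy, a tagged job has $T\le W+S+\Lambda_+$, where $\Lambda_+$ is the work arriving in the next $u$ time units. If the job is not clipped, then also $T\le\hat T$, where $\hat T$ does not depend on $k$ or $z$ and satisfies*
$$e^{\gamma t}\,\mathbf P[\hat T>t]\to C_{u,\delta}:=C_We^{\gamma\delta}\,\mathbf E[e^{\gamma(S-b_u(S))}]\exp\big(\lambda\mathbf E[b_u(S)(e^{\gamma S}-1)]\big).$$
*Moreover, $C_{u,\delta}\to C_{\rm Boost}$ as $u\to\infty$ and $\delta\to0$.*

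*Proof.* Levels are nondecreasing in keys. So a job is passed only by jobs with smaller keys, and these arrive within time $u$ of it. This gives the first bound.

Let the tagged job arrive at time $0$, and let $W'$ be the work at time $-u$. If $W'\le u$, let $\hat T$ be $u+S$ plus the other work arriving in $(-u,u]$. This case contributes $o(e^{-\gamma t})$ to the tail.

Suppose $W'>u$. The jobs present at time $-u$ precede the tagged job in priority order, and they are not all finished by time $0$. So from time $-u$ until the tagged job departs, only that job and jobs preceding it are served. If it is not clipped, each preceding job has a key below the tagged job's key plus $\delta$.

We may therefore take $\hat T=W'-u+S+\Lambda$, where $\Lambda$ is the total size of the other arrivals $(a,s)$ with $-u<a<\delta-b_u(S)+b_u(s)$. Campbell's theorem gives
$$\mathbf E[e^{\gamma\Lambda}\mid S]=e^{\gamma(u+\delta-b_u(S))}\exp\big(\lambda\mathbf E[b_u(S)(e^{\gamma S}-1)]\big),$$
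and (2) gives the stated limit. The last claim follows by dominated convergence, because $\mathbf E[e^{\gamma(S-b(S))}]=\mu-1$. ∎

*Proof of Theorem 6.1.* By Lemma 6.2 and Theorem 2.2, it suffices to make the contribution of clipped jobs negligible for fixed $u$ and $\delta$.

(a) Let $z$ be the start of the busy period. The resulting policy is online. A clipped job arrives at least $L=(k-1)\delta-u$ time into its busy period.

Let $\theta=\gamma-1/\tau$ and $\beta=\theta-\lambda(\mathbf E[e^{\theta S}]-1)$. Then $\mathbf E[e^{\theta U(t)}]=e^{-\beta t}$ and $\beta\sim(\tilde\rho-1)/\tau$. By (3), Mecke's formula, and $\mathbf E[e^{\gamma\Lambda_+}]=e^{\gamma u}$,
$$\mathbf E[e^{\theta T}\mathbf 1(\text{clipped})]\le\lambda\mu^2e^{\gamma u}\int_L^\infty e^{-\beta t}\,dt=O(\tau e^{-\beta L}).$$
Since $\beta L\to\infty$, clipped jobs contribute $o(1)$ to $C_\pi(\tau)$.

(b) Let $p$ be the time at which the busy period's work is largest. Fix $L>0$, set $z=p-L$, and choose $k$ with $(k-1)\delta>2L+u$. A tagged job arriving at time $0$ is then clipped only if $p>L$ or $p<-L$.

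The first case implies the event $E_L=\{\sup_{t>L}U(t)\ge0\}$, which depends only on future arrivals. The second implies $Y^L\ge1$, in the notation of Section 3.3. We apply (1) in the first case, and (6) with the reverse Fatou lemma in the second:
$$\limsup_{t\to\infty}e^{\gamma t}\,\mathbf P[T>t,\ \text{clipped}]\le\mathbf E[e^{\gamma(S+\Lambda_+)}\mathbf 1(E_L)]+\mu e^{\gamma u}\,\widetilde{\mathbf P}\big[Y_\infty^L\ge\tfrac12\big].$$
Both terms vanish as $L\to\infty$. ∎

## 7 Conclusion

For online scheduling with a fixed number $k\ge2$ of strict-priority FIFO queues, the best tail constant in the class I M/G/1 is $C_{\rm Express}$. Two queues improve on FCFS whenever sizes vary, further queues add nothing, and the improvement disappears in heavy traffic.

The limitation comes from the fixed priority order. A Boost policy with $k$ distinct boost values also needs only $k$ FIFO queues, provided the server can compare the ranks at their heads. Hardware that does this, or that rotates its priorities [10], is outside our lower bound.

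Three questions remain open here. We have not found the optimal $C_\pi(\tau)$ when $k/\tau$ tends to a positive constant. Our lower bound concerns upper and averaged tail constants, so it does not rule out gains at isolated thresholds. Finally, Express uses exact sizes, and the optimal strict-priority policy under partial size information is still to be found.

## A Express's tail constant for exponential job sizes

**Theorem A.1.** *Let $S$ be exponential. Put $\alpha=\rho/(1-\rho)$ and $I(v)=\int_v^1\frac{1-w^\alpha}{1-w}\,dw$. Then*
$$\frac{C_{\rm FCFS}}{C_{\rm Express}}=(\alpha+1)^2\int_0^1v^\alpha e^{-(\alpha+1)I(v)}\,dv .$$

At $\rho=1/2$, this gives $C_{\rm Express}/C_{\rm FCFS}=1/(1+e^{-2})\approx0.881$. By comparison, Theorem 2.2 gives $C_{\rm Boost}/C_{\rm FCFS}=\sqrt e/2\approx0.824$.

*Proof.* Scale time so that $\mathbf E[S]=1$. Then $\gamma=1/(\alpha+1)$ and $\mu=(\alpha+1)/\alpha$. For $y\ge1$,
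$$\mathbf P[e^{\gamma S}>y]=y^{-\alpha-1},\qquad\lambda\mathbf E[e^{\gamma S}\mathbf 1(e^{\gamma S}\ge y)]=y^{-\alpha}.$$

By Lemma 3.2(a), the bar depends continuously on its initial value. Its limit law $H^*$ is therefore stationary under tilted arrivals. Equating the rates of upcrossings and downcrossings of a level $x>1$ shows that $R=e^{\gamma H^*}$ has a density $f$ satisfying
$$\gamma xf(x)=\lambda\mathbf E\big[e^{\gamma S}\,\mathbf 1(R>x\ge1+Re^{-\gamma S})\big]=(x-1)^\alpha\int_x^\infty y^{-\alpha}f(y)\,dy .$$
The last integral thus has logarithmic derivative $-(\alpha+1)(x-1)^\alpha x^{-\alpha-1}$. Solving, and substituting $v=1-1/x$, shows that $1-1/R$ has density $Kv^\alpha e^{-(\alpha+1)I(v)}$ on $(0,1)$, where $K$ is the normalizing constant.

Direct integration gives
$$\mathbf E\big[\min\{R(e^{\gamma S}-1),e^{\gamma S}\}\ \big|\ 1-1/R=v\big]=\frac{1-vI'(v)}\alpha .$$
The product of this expression and the density is the derivative of $\frac K{\alpha(\alpha+1)}v^{\alpha+1}e^{-(\alpha+1)I(v)}$. So Theorem 3.1 gives $C_{\rm Express}=C_WK/(\alpha(\alpha+1))$. Since $C_{\rm FCFS}=C_W(\alpha+1)/\alpha$, the ratio $C_{\rm FCFS}/C_{\rm Express}$ equals $(\alpha+1)^2/K$, as claimed. ∎
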